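\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\LFD}{L^{\rm FD}_T}
\newcommand{\LCE}{L^{\rm CE}_T}
\newcommand{\lFD}{\ell^{\rm FD}}
\newcommand{\lCE}{\ell^{\rm CE}}
\newcommand{\lPE}{\ell^{\rm PE}}
\newcommand{\lSI}{\ell^{\rm SI}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\hD}{\widehat D}

\begin{document}

\begin{center}
{\bf\LARGE Optimal Rates for Learning Fair Divisions and\\[4pt] Competitive Equilibria with Bandit Feedback}

\vspace{.25in}
Claude. Autonomous unpublished manuscript
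\vspace{.15in}
\end{center}

A mechanism divides $m$ resources among $n$ agents for $T$ rounds and sees only a noisy value of each agent's utility for her bundle. Guo, Kandasamy, Gonzalez, Jordan and Stoica measured performance on this problem by a fair division (FD) loss and a competitive equilibrium (CE) loss. They stated an $\widetilde O(nm\sqrt T)$ bound on both for generalized linear utilities with known features. We show that the two losses behave differently. The FD loss needs no parametric model: it can be kept to $\widetilde O(\mathrm{poly}(n,m)\sqrt T)$ for all continuous, concave, strictly increasing utilities. In the generalized linear model its minimax rate is $\widetilde\Theta(nm\sqrt T)$. For the CE loss, no mechanism attains the stated bound, even with three agents, two resources and linear utilities. For concave features and fixed $n$, the minimax rate is $\widetilde\Theta((mT)^{2/3})$. The rate $\sqrt T$ returns when the features are curved, and we find the optimal dependence on the curvature.

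\section{Introduction}

In an exchange economy, agents bring endowments of several resources and trade them at common prices. The resulting competitive equilibrium is Pareto-efficient and leaves nobody worse off than she was with her endowment. For this reason equilibria are used to divide shared resources, such as the machines of a compute cluster. The operator of such a system seldom knows the users' utilities, but can measure how well each user did with the bundle she was given.

Guo et al.~\cite{guo} turned this situation into an online learning problem with two losses. The CE loss records how much the agents would gain by choosing their own bundles at the posted prices. The FD loss records violations of efficiency and of the endowment guarantee. Their main results (Theorems 4.1 and 4.2 there) state that a sampling algorithm keeps both losses to $\widetilde O(n(m+m^2/\sqrt M)\sqrt T)$, where $M$ is the number of initialization passes. Each utility is assumed to have the form $\mu(\theta_i^\top\phi(\cdot))$, with only $\theta_i\in\R^m$ unknown. They leave broader classes of utilities as an open direction, and give no lower bound.

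\subsection{Contributions \& summary of results}

The table summarizes our bounds, omitting logarithms and the constants of the model.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Loss & Utilities & Upper bound & Lower bound\\
\midrule
FD & all concave & $\mathrm{poly}(n,m)\sqrt T$ & $nm\sqrt T$\\
FD & parametric & $nm\sqrt T$ & $nm\sqrt T$\\
CE & concave features & $nm\sqrt T+(nm\min(n,m)T)^{2/3}$ & $nm\sqrt T+(mT)^{2/3}$\\
CE & small curvature $\alpha$; $n,m$ fixed & $\min(T^{2/3},\sqrt{T/\alpha})$ & $\min(T^{2/3},\sqrt{T/\alpha})$\\
\bottomrule
\end{tabular}
\end{center}

Our first main result removes the parametric assumption from the FD guarantee and keeps the rate $\sqrt T$ (Theorem~\ref{thm:concave}). It needs no features, separability, smoothness or Lipschitz constant, and no lower bound on marginal utilities, endowments or gains from trade.

Our second main result determines the rate in $T$ of the CE loss (Theorems~\ref{thm:ce} and~\ref{thm:celower}). The lower bound shows that the CE half of the theorems of~\cite{guo} is false as stated. The upper bound recovers their rate in two regimes: curved features, and large markets with $n\ge m\sqrt T$.

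The FD proof in~\cite{guo} also has a gap (Appendix~\ref{app:disc}). We prove their FD rate for a deterministic algorithm with no initialization, and show that it is optimal in $n$, $m$ and $T$ (Theorems~\ref{thm:fd} and~\ref{thm:fdlower}).

\subsection{Related work}

The closest work after~\cite{guo} is that of Liu et al.~\cite{liu}, who treat Markov exchange economies with function approximation. Their online algorithm plays an equilibrium of optimistic utility estimates, so it needs such an equilibrium to exist. As noted in~\cite{guo}, it may not. We convexify the optimistic demands, following Starr~\cite{starr}, and our lower bound shows that the resulting $T^{2/3}$ term cannot be avoided.

Optimism is known to learn stable outcomes in matching markets~\cite{jag}. Bandit fair division has been studied for a single resource~\cite{kand} and for items with additive values~\cite{yamada,psz}. Rates of $T^{2/3}$ arise when informative actions are costly, as in partial monitoring~\cite{bartok}, VCG pricing~\cite{vcg} and envy-free allocation~\cite{psz}. Our CE lower bound exhibits this effect in an exchange economy.

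Theorem~\ref{thm:concave} uses Kalai's egalitarian solution~\cite{kalai}, which maximizes a minimum of concave functions. The feedback gives no unbiased estimate of this minimum, so convex bandit results such as~\cite{lg,fokkema} do not apply as stated. The ellipsoid method of Agarwal et al.~\cite{agarwal} works from confidence intervals alone, a fact exploited in~\cite{cardoso}, and has regret $\widetilde O(d^{16}\sqrt T)$ in dimension $d$. We give a short procedure of this kind with regret $\widetilde O(d^6\sqrt T)$. It takes finite differences at a random point, an idea of Lee, Sidford and Vempala~\cite{lsv} that builds on~\cite{be}. They bound the additive error of these differences, and we need a bound on the relative error. Our parametric confidence sets follow~\cite{filippi,aps}.

\section{Background}

\subsection{Exchange economies}

Throughout, $n,m,T\ge2$. Agent $i$ has a known endowment $e_i\in[0,1]^m$, where $\sum_ie_i=\one$. The feasible allocations form the set
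\[
\cX=\Big\{x=(x_1,\dots,x_n):\ x_i\in\R_+^m,\ \sum\nolimits_i x_i\le\one\Big\}.
\]
Her utility $u_i:[0,1]^m\to[0,1]$ is continuous and strictly increasing in every coordinate. Prices $p$ lie in the probability simplex. The best utility that she can afford is
\[
v_i(p)=\max\{u_i(z):z\in[0,1]^m,\ p^\top z\le p^\top e_i\}.
\]
A CE is a pair $(x,p)$ with $x\in\cX$ in which each $x_i$ solves this problem.

\subsection{Fair division}

An allocation has \emph{sharing incentive} (SI) if $u_i(x_i)\ge u_i(e_i)$ for all $i$. It is \emph{Pareto-efficient} (PE) if no feasible allocation is at least as good for all agents and better for one. We write $\mathcal{PE}$ for the set of PE allocations.

\section{Online Learning Formulation}

In round $t$ the mechanism chooses $x_t\in\cX$ and prices $p_t$, and observes one number $y_{t,i}$ per agent. Given the past and this choice, $y_{t,i}-u_i(x_{t,i})$ is centered and $\sigma$-sub-Gaussian.

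\subsection{Losses}

We use the losses of~\cite{guo} without change:
\begin{gather*}
\lCE(x,p)=\sum_i(v_i(p)-u_i(x_i))^+,\qquad \lSI(x)=\sum_i(u_i(e_i)-u_i(x_i))^+,\\
\lPE(x)=\inf_{x'\in\mathcal{PE}}\sum_i(u_i(x_i')-u_i(x_i))^+,\qquad \lFD(x)=\max(\lSI(x),\lPE(x)).
\end{gather*}
The sums of $\lCE$ and $\lFD$ over $T$ rounds are $\LCE$ and $\LFD$.

Call $a\in\R^n$ a \emph{ceiling} if $a_i\ge u_i(e_i)$ for all $i$, and no $x'\in\cX$ has $u_i(x'_i)>a_i$ for all $i$. Our FD upper bounds rest on the following lemma, proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:ceiling}
If $a$ is a ceiling, then $\lFD(x)\le\sum_i(a_i-u_i(x_i))^+$ for every $x\in\cX$. In particular, $\lFD(x)\le\lCE(x,p)$ for every $p$.
\end{lemma}

\subsection{Model and assumptions}

Write $u_i=\mu\circ f_i$, with an unknown \emph{index} $f_i:[0,1]^m\to[0,B]$ and a known link $\mu:[0,B]\to[0,1]$. We assume
\[
(b-a)/\kappa\le\mu(b)-\mu(a)\le b-a\qquad(0\le a\le b\le B),
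\]
which implies $B\le\kappa$. After rescaling the index, this is the slope condition of~\cite{guo}, with $\kappa=L_\mu/C_\mu$. We consider two classes.

\paragraph{The concave class $\cC$.} Each $f_i$ is an arbitrary continuous, concave, strictly increasing function. With the identity link, $\cC$ contains all concave utilities admitted in Section~2. Examples are CES utilities with unknown exponents in $(0,1]$ and Amdahl utilities with unknown parallel fractions.

\paragraph{The parametric class $\cP$.} As in~\cite{guo}, $f_i(z)=\theta_i^\top\phi(z)$ with known features $\phi(z)=(\phi_1(z_1),\dots,\phi_m(z_m))$. Each $\phi_j$ is continuous and strictly increasing, with $\phi_j(0)=0$ and $\phi_j(1)=1$, as in all their examples. The parameter $\theta_i$ lies in a known compact set $\Theta\subset[\theta_{\min},\infty)^m$ on which $\|\theta\|_1\le B$, where $\theta_{\min}>0$. If the features are concave, then $\cP\subset\cC$.

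For $\alpha\in(0,1]$, the features are \emph{$\alpha$-curved} if every $\exp(\alpha\phi_j)$ is concave. Such features are concave. The feature $z^\rho$ with $0<\rho<1$ is $\min(1,(1-\rho)/\rho)$-curved, and the Amdahl feature $z/(a+(1-a)z)$ with $0<a<1$ is $(1-a)$-curved.

Given a failure probability $\delta\in(0,1)$, we set
\[
\nu=\kappa(1+\sigma),\qquad \Lambda=\log(2nT/\delta),\qquad R=4\nu\sqrt\Lambda .
\]
Unmarked norms are Euclidean, and $\|v\|_Q^2=v^\top Qv$.

\section{Algorithms and Theoretical Results}

\paragraph{Concave utilities.}
For $b\in\R^n$ define the concave function
\[
G_b(x)=\min_i\,(f_i(x_i)-b_i).
\]
We would like to maximize $G_b$ with $b_i=f_i(e_i)$. We first describe a procedure that maximizes a concave $G$ on $\cX$ through \emph{probes}. A probe is opened at a point $x$ and may be called repeatedly. Its $k$-th call returns an estimate $\widehat G_k$, which is \emph{accurate} if $|\widehat G_k-G(x)|\le R/\sqrt k$. Let $d=nm$, let $\iota_1,\dots,\iota_d$ be the unit coordinate vectors, and put
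\[
r=\frac1{10\sqrt d},\quad \eta=\frac1{150(d+2)},\quad h=\frac{r\eta}{2d\Lambda},\quad S=\lceil24d\Lambda\rceil,\quad \eps_k=\frac{3R\sqrt d}{h\sqrt k}.
\]

\begin{alg}[Search]\label{alg:search}
Set $K=\cX$. In each stage $s=1,\dots,S$, do the following.
\begin{enumerate}
\item Use affine coordinates in which the uniform law on $K$ has mean zero and identity covariance. Draw $c_s$ uniformly from $[-r,r]^d$. Open probes at $c_s$ and at the $2d$ points $c_s\pm h\iota_j$.
\item For $k=1,2,\dots$, call each of these probes once. From the returned values, form the plug-in estimate $\hD=(\hD^+,\hD^-)$ of the vector $D=(D^+,D^-)\in\R^{2d}$ given by
\[
D_j^\pm=\pm\big(G(c_s\pm h\iota_j)-G(c_s)\big)/h .
\]
Stop at the first $k$ with $\eps_k\le\eta\|\hD\|$.
\item If $\|\hD^+-\hD^-\|+3\eps_k\le15\eta\|\hD^+\|$, replace $K$ by $\{x\in K:\langle\hD^+,x\rangle\ge-\|\hD^+\|/5\}$.
\end{enumerate}
After stage $S$, open new probes at $c_1,\dots,c_S$ and call each once. From then on, call the one with the largest $\widehat G_k+R/\sqrt k$, where $k$ is its current number of calls.
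\end{alg}

The offsets $f_i(e_i)$ are unknown, and measuring them forgoes all gains from trade. The next algorithm measures them only until it has detected such gains. Given a group of rounds with the same allocation, the \emph{index estimate} of agent $i$ is obtained by averaging her feedback, clipping to the range of $\mu$, and applying $\mu^{-1}$.

\begin{alg}[Fair division in $\cC$]\label{alg:concave}
Run the following two phases until round $T$.
\begin{enumerate}
\item Run Search on $G_b$ with $b_i=f_i(e_i)$. A call to a probe at $x$ takes two rounds, one playing $x$ and one playing $e=(e_1,\dots,e_n)$. After its $k$-th call, let $\widehat f_i$ and $\widehat b_i$ be the index estimates from this probe's $k$ plays of $x$ and of $e$, respectively. Return $\widehat G_k=\min_i(\widehat f_i-\widehat b_i)$. As soon as a call returns $\widehat G_k\ge R/\sqrt k$, fix $b_i'=\widehat b_i+R/(2\sqrt k)$ and end the phase.
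\item Run Search afresh on $G_{b'}$. A call to a probe at $x$ plays $x$ once and returns $\min_i(\widehat f_i-b_i')$.
\end{enumerate}
\end{alg}

\paragraph{Parametric utilities.}
Let $Q_{t,i}=mI+\sum_{s<t}\phi(x_{s,i})\phi(x_{s,i})^\top$ and
\[
C_{t,i}=\Big\{\theta\in\Theta:\Big\|\sum_{s<t}\phi(x_{s,i})\big(\mu(\theta^\top\phi(x_{s,i}))-y_{s,i}\big)\Big\|_{Q_{t,i}^{-1}}\le2\sigma\sqrt{m\Lambda}\Big\}.
\]
If this set is empty, replace it by $\Theta$. With $\beta=R\sqrt m$, define the optimistic index and the width by
\[
\bar f_{t,i}(z)=\max_{\theta\in C_{t,i}}\theta^\top\phi(z),\qquad w_{t,i}(z)=\beta\|\phi(z)\|_{Q_{t,i}^{-1}} .
\]

\begin{alg}[Fair division in $\cP$]\label{alg:fd}
In round $t$, play an $x\in\cX$ that maximizes $\min_i(\bar f_{t,i}(x_i)-\bar f_{t,i}(e_i))$.
\end{alg}

\begin{alg}[Equilibrium in $\cP$]\label{alg:ce}
The inputs are an integer $M\ge0$ and a threshold $\tau\in(0,\infty]$. Begin with $M$ passes of $\max(n,m)$ rounds each. In round $k$ of a pass, agent $i$ receives all of resource $j$ if $j\equiv i+k \pmod{\max(n,m)}$, and nothing else. In each later round $t$, do the following.
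\begin{enumerate}
\item Let $\mathcal D_i(p)$ be the set of maximizers of $\bar f_{t,i}$ on
$\mathcal B_i(p)=\{z\in[0,1]^m:p^\top z\le p^\top e_i+1/(nT)\}$.
Find $p$ and $z_i\in\conv\mathcal D_i(p)$ such that $\sum_iz_i\le(1+1/T)\one$ and $E=\{i:z_i\notin\mathcal D_i(p)\}$ has at most $m$ elements.
\item If $w_{t,i}(z)>\tau$ for some $i\in E$ and $z\in\mathcal D_i(p)$, \emph{explore}: give $z$ to agent $i$ and nothing to the others.
\item Otherwise post $p_t=p$ and allocate $x_{t,i}=\frac T{T+1}z_i$.
\end{enumerate}
Prices are arbitrary where none are specified.
\end{alg}

\paragraph{On the algorithm design.}
An optimistic index need not be concave, so the optimistic economy may have no CE. It always has an egalitarian solution, and this suffices for the FD loss. For the CE loss, convexification leaves at most $m$ agents outside their demand sets. The feedback of these agents may say little about the bundles that they would demand. Algorithm~\ref{alg:ce} pays for extra measurements only on their behalf.

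\subsection{Upper bounds on the loss}

The constants hidden in the next three theorems are absolute.

\begin{theorem}\label{thm:concave}
For utilities in $\cC$, with probability at least $1-\delta$, Algorithm~\ref{alg:concave} has
\[
\LFD=O\big(\nu\,n^7m^6\Lambda^2\sqrt T\big).
\]
\end{theorem}

\begin{theorem}\label{thm:fd}
For utilities in $\cP$, concave or not, with probability at least $1-\delta$, Algorithm~\ref{alg:fd} has $\LFD=O(\nu\,nm\Lambda\sqrt T)$.
\end{theorem}

\begin{theorem}\label{thm:ce}
Consider utilities in $\cP$ with concave features. With the inputs specified in Appendix~\ref{app:ce}, Algorithm~\ref{alg:ce} achieves either of the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\LCE=O\big(\nu\,nm\Lambda\sqrt T+(\nu\,nm\min(n,m)\Lambda T)^{2/3}\big)$.
\item[(b)] If the features are $\alpha$-curved, $\LCE=O\big(\nu\,nm\Lambda\sqrt T\,(1+(\alpha\theta_{\min})^{-1/2})\big)$.
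\end{enumerate}
\end{theorem}

Each round costs at most $n$, so $\delta=1/T$ gives the same bounds in expectation. Restarting with horizons $2^j$ and failure probabilities $\delta/(2j^2)$ removes the need to know $T$.

\subsection{Lower bounds on the loss}

Here the link is the identity and the noise is independent $\mathcal N(0,\sigma^2)$. Mechanisms may be randomized and may know $T$.

\begin{theorem}\label{thm:fdlower}
Let $T\ge4\sigma^2n^2m^2$. There are concave features such that, with equal endowments, every mechanism has $\E\LCE\ge\E\LFD\ge\sigma nm\sqrt T/120$ for some utilities in $\cP$.
\end{theorem}

\begin{theorem}\label{thm:celower}
Let $\sigma=1$. There are absolute constants $c,\alpha_0,T_0>0$ such that the following hold for every mechanism.
\begin{enumerate}
\item[(a)] Let $n\ge3$, $T\ge T_0$, $0\le\alpha\le\alpha_0$ and $\phi_j(z)=z+\alpha z(1-z)$. These features are linear if $\alpha=0$ and $\alpha$-curved otherwise. For some economy in $\cP$ with $\theta_{\min}=1/(8m)$,
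\[
\E\LCE\ \ge\ \E\sum_{t\le T}\inf_p\lCE(x_t,p)\ \ge\ \frac cm\min\Big(T^{2/3},\sqrt{T/\alpha}\Big).
\]
\item[(b)] Let $n\ge3$. There is a single economy with linear utilities in which $\E\LCE$ is not $O(T^\gamma)$ for any $\gamma<2/3$.
\item[(c)] Let $n\ge2$ and $T\ge64m^2$. For some economy in $\cP$ with concave features, $\E\LCE\ge c\,(mT)^{2/3}$.
\end{enumerate}
\end{theorem}

Part (a) applies even if prices are chosen afterwards with full knowledge of the utilities. Thus the equilibrium allocation itself is hard to learn.

\paragraph{Proof sketch.}
In Search, concavity bounds the suboptimality of the probed points by $O(d\|D\|)$. A stage continues only while $\|D\|$ is within a polynomial factor of the estimation error. Hence the $k$-th call of any probe costs $\widetilde O(\mathrm{poly}(d)/\sqrt k)$. With probability $1/2$, the forward and backward differences agree to a small relative error and yield a valid cut, so few probes are needed. Until the first phase of Algorithm~\ref{alg:concave} ends, the same estimate bounds the gains from trade, and therefore the cost of playing $e$.

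In the CE lower bound, two agents specialize in different resources. A third holds both, so her rate of substitution determines the prices. Learning this rate requires moving her along her budget line. At the correct prices such a move hurts one of the specialists to first order, and at other prices she would choose a different bundle herself.

\section{Conclusion}

Fair and efficient allocations can be learned at rate $\sqrt T$ with no parametric model. Competitive equilibria cost $T^{2/3}$ already for linear utilities. We have not found the best polynomial in Theorem~\ref{thm:concave}, the sharp dependence on $n$ of the $T^{2/3}$ term, or the rate of the CE loss over all of $\cC$. Our guarantees are statistical, and we make no claim about running time.

\appendix

\section{Technical Lemmas}\label{app:tech}

The first four lemmas are known results.

\begin{lemma}[{\cite[Theorem 1]{aps}}]\label{lem:self}
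Let $a_t\in\R^m$ be predictable, and let $\xi_t$ be conditionally centered and $\sigma$-sub-Gaussian. Put $Q_t=\lambda I+\sum_{s<t}a_sa_s^\top$ with $\lambda>0$. With probability at least $1-\delta'$, for all $t$,
\[
\Big\|\sum\nolimits_{s<t}a_s\xi_s\Big\|^2_{Q_t^{-1}}\le\sigma^2\big(\log\det(Q_t/\lambda)+2\log(1/\delta')\big).
\]
\end{lemma}

\begin{lemma}[Gale--Nikaido--Debreu; see \cite{debreu}]\label{lem:gnd}
Let $\mathcal Z$ be an upper hemicontinuous correspondence from the price simplex to a bounded subset of $\R^m$, with nonempty compact convex values. If $p^\top z\le0$ whenever $z\in\mathcal Z(p)$, then some $\mathcal Z(p)$ contains a vector $z\le0$.
\end{lemma}

\begin{lemma}[Shapley--Folkman; see \cite{starr}]\label{lem:sf}
For nonempty sets $\mathcal D_i\subset\R^m$, every point of $\sum_i\conv\mathcal D_i$ can be written as $\sum_iz_i$ with $z_i\in\conv\mathcal D_i$ for all $i$, and $z_i\in\mathcal D_i$ for all but at most $m$ indices.
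\end{lemma}

\begin{lemma}[\cite{kls,bv}]\label{lem:iso}
Suppose the uniform law on a convex body $K\subset\R^d$ has mean zero and identity covariance. Then $K$ contains the unit ball and lies in the ball of radius $d+1$. For a unit vector $v$ and $t\ge0$, the half-space $\{\langle v,x\rangle<-t\}$ contains at least a fraction $1/e-t$ of the volume of $K$.
\end{lemma}

\begin{lemma}\label{lem:test}
Let $P,P'$ be the laws of the history under one mechanism, with $\mathcal N(0,\sigma^2)$ noise and utilities $u,u'$ respectively. Then
\[
\KL(P,P')=\frac1{2\sigma^2}\E_P\sum_{t,i}(u_i(x_{t,i})-u'_i(x_{t,i}))^2 .
\]
If $X,X'\ge0$ are functions of the history with $X+X'\ge a\geq 0$, then $\E_PX+\E_{P'}X'\ge a(1-\sqrt{\KL(P,P')/2})$.
\end{lemma}
\begin{proof}
The identity is the chain rule. For the inequality, integrate $X+X'$ against $\min(dP,dP')$ and use Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ceiling}]
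The bound on $\lSI$ is immediate. For $\lPE$, write $u(x)=(u_i(x_i))_i$. Replacing $a$ by its coordinatewise maximum with $u(x)$, we may assume $a\ge u(x)$. By compactness there is a largest $s\in[0,1]$ such that some $x'\in\cX$ satisfies
\[
u(x')\ge c:=u(x)+s(a-u(x)).
\]
No feasible utility vector exceeds $c$ in every coordinate. This follows from maximality if $s<1$, and from the definition of a ceiling if $s=1$.

Suppose that $x''\in\cX$ has $u(x'')\ge c$, with strict inequality for agent $k$. Then $u_k(x''_k)>u_k(0)$, so $x''_k\ne0$. Dividing a small fraction of $x''_k$ equally among the other agents puts everyone strictly above $c$, which is impossible. Hence $u(x')=c$ and $x'\in\mathcal{PE}$. Since $c\le a$, the bound on $\lPE$ follows.

Finally, $(v_i(p))_i$ is a ceiling. Endowments are affordable. If $u_i(x'_i)>v_i(p)$ for all $i$, then $\sum_ip^\top x'_i>\sum_ip^\top e_i=1$, so $x'\notin\cX$.
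\end{proof}

\begin{lemma}\label{lem:width}
Consider utilities in $\cP$, and put $W=2m\Lambda\beta^2=O(\nu^2m^2\Lambda^2)$. Every mechanism satisfies $\sum_{t\le T}w_{t,i}(x_{t,i})^2\le W$ for all $i$. With probability at least $1-\delta$, for all $i$, $t\le T$, $\theta\in C_{t,i}$ and $z\in[0,1]^m$,
\begin{equation}\label{eq:conf}
\|\theta-\theta_i\|_{Q_{t,i}}\le\beta,\qquad f_i(z)\le\bar f_{t,i}(z)\le f_i(z)+w_{t,i}(z).
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$, and write $a_t=\phi(x_{t,i})$ and $Q_t=Q_{t,i}$. Since $\|a_t\|^2\le m$, we have $\|a_t\|^2_{Q_t^{-1}}\le1$ and $\log\det(Q_{T+1}/m)\le m\log(1+T/m)\le m\Lambda$. Therefore
\[
\sum_t\|a_t\|^2_{Q_t^{-1}}\le2\sum_t\log\big(1+\|a_t\|^2_{Q_t^{-1}}\big)=2\log\det(Q_{T+1}/m)\le2m\Lambda .
\]
By Lemma~\ref{lem:self} with $\delta'=\delta/n$, with probability at least $1-\delta$ every $\theta_i$ satisfies the inequality defining $C_{t,i}$ for all $t\le T$. On this event, take $\theta\in C_{t,i}$ and $v=\theta-\theta_i$. The slope condition and Cauchy--Schwarz give
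\[
\frac1\kappa\sum_{s<t}(v^\top a_s)^2\le v^\top\sum_{s<t}a_s\big(\mu(\theta^\top a_s)-\mu(\theta_i^\top a_s)\big)\le4\sigma\sqrt{m\Lambda}\,\|v\|_{Q_t}.
\]
As $\|v\|\le2\kappa$, we get $\|v\|_{Q_t}^2\le4m\kappa^2+4\kappa\sigma\sqrt{m\Lambda}\|v\|_{Q_t}$. Thus $\|v\|_{Q_t}\le2\kappa\sqrt m+4\kappa\sigma\sqrt{m\Lambda}\le\beta$. The bounds on $\bar f_{t,i}$ follow from $\theta_i\in C_{t,i}$ and Cauchy--Schwarz.
\end{proof}

\section{Bounding $L^{\rm CE}$}\label{app:ce}

\begin{lemma}
Step 1 of Algorithm~\ref{alg:ce} has a solution.
\end{lemma}
\begin{proof}
Every budget is at least $1/(nT)$, so $\mathcal B_i$ is a continuous correspondence. Since $\bar f_{t,i}$ is continuous, Berge's theorem shows that $\mathcal D_i$ is upper hemicontinuous with nonempty compact values. The same then holds for $\conv\mathcal D_i$. Apply Lemma~\ref{lem:gnd} to $\mathcal Z(p)=\sum_i\conv\mathcal D_i(p)-(1+1/T)\one$, and then apply Lemma~\ref{lem:sf}.
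\end{proof}

Let $F_i(p)$ be the maximum of $f_i$ on $\mathcal B_i(p)$.

\begin{lemma}\label{lem:demand}
Assume \eqref{eq:conf}. In a round after initialization, let $z\in\mathcal D_i(p)$ and $g=F_i(p)-f_i(z)$. Then $g\le w_{t,i}(z)$. If the features are $\alpha$-curved, then also
\[
g\le\tau_M:=\frac{9\beta^2}{2\alpha\theta_{\min}(M+1)} .
\]
\end{lemma}
\begin{proof}
The first claim follows from $F_i(p)\le\bar f_{t,i}(z)\le f_i(z)+w_{t,i}(z)$.

For the second, let $z^*$ attain $F_i(p)$, let $\theta\in C_{t,i}$ attain $\bar f_{t,i}(z)$, and put $\xi=\phi(z^*)-\phi(z)$. Then $\theta^\top\xi\le\bar f_{t,i}(z^*)-\bar f_{t,i}(z)\le0$. Each initialization pass adds $I$ to $Q_{t,i}$, so $Q_{t,i}\succeq(M+1)I$ and
\begin{equation}\label{eq:g}
g=\theta_i^\top\xi\le(\theta_i-\theta)^\top\xi\le\beta\|\xi\|/\sqrt{M+1}.
\end{equation}
Concavity of $\exp(\alpha\phi_j)$ gives
\[
\phi_j\Big(\frac{z_j+z_j^*}2\Big)-\frac{\phi_j(z_j)+\phi_j(z_j^*)}2\ge\frac1\alpha\log\cosh\frac{\alpha\xi_j}2\ge\frac{\alpha\xi_j^2}9,
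\]
where we used $\log\cosh a\ge a^2/2-a^4/12$ and $|\alpha\xi_j|\le1$. The midpoint of $z$ and $z^*$ lies in $\mathcal B_i(p)$, so its index is at most $F_i(p)$. Hence $\alpha\theta_{\min}\|\xi\|^2/9\le g/2$. Substituting this into the square of \eqref{eq:g} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}

Assume \eqref{eq:conf}, and consider a round that reaches step 3. The loss of agent $i$ is at most $(F_i(p)-f_i(x_{t,i}))^+$. Every function $\theta^\top\phi$ is concave, vanishes at zero and is at most $B$. Scaling a bundle by $T/(T+1)$ therefore lowers $f_i$ and $\bar f_{t,i}$ by at most $B/T$. For $i\notin E$ this gives
\[
f_i(x_{t,i})+w_{t,i}(x_{t,i})\ge\bar f_{t,i}(x_{t,i})\ge\bar f_{t,i}(z_i)-B/T\ge F_i(p)-B/T .
\]
For $i\in E$, concavity and Lemma~\ref{lem:demand} give
\[
f_i(x_{t,i})+B/T\ge f_i(z_i)\ge\min_{z\in\mathcal D_i(p)}f_i(z)\ge F_i(p)-\tau',
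\]
where $\tau'=\tau$ in general, and $\tau'=\min(\tau,\tau_M)$ for curved features.

By Lemma~\ref{lem:width} there are at most $nW/\tau^2$ exploration rounds, and $\sum_tw_{t,i}(x_{t,i})\le\sqrt{WT}$. Each exploration or initialization round costs at most $n$. Thus
\[
\LCE\le nM\max(n,m)+n^2W/\tau^2+n\sqrt{WT}+nB+\min(n,m)\,T\tau' .
\]
For (a), take $M=0$ and $\tau=(n^2W/(\min(n,m)T))^{1/3}$. The second and last terms are then each at most $(n\min(n,m)\sqrt W\,T)^{2/3}$. For (b), take $\tau=\infty$ and
\[
M=\Big\lfloor\beta\sqrt{\frac{\min(n,m)\,T}{\alpha\theta_{\min}\,n\max(n,m)}}\Big\rfloor .
\]
The first and last terms are then $O(\beta n\sqrt{mT/(\alpha\theta_{\min})})$. \qed

\section{Bounding $L^{\rm FD}$}

In the next three lemmas, $G$ is continuous and concave on $\cX$ with $\max G-\min G\le R$. Its maximum $G^*$ is attained at $x^*$, and Search makes at most $T$ calls. Each cut keeps a neighborhood of the origin, so $K$ is always a convex body. In the coordinates of a stage, $\|c_s\|\le1/10$. By Lemma~\ref{lem:iso}, all probed points are feasible and $\|x-c_s\|\le d+2$ for $x\in K$.

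Call a stage \emph{good} if
\begin{equation}\label{eq:good}
\|D^--D^+\|\le\eta\big(\|D\|+\sqrt d\,R/T\big).
\end{equation}

\begin{lemma}\label{lem:good}
Given the history before a stage, that stage is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\psi(a)=\operatorname{sign}(a)\log(1+T|a|/R)$. Fix $j$ and all coordinates of $c_s$ except the $j$-th. Let $q(t)$ be the value of $D_j^+$ when that coordinate equals $t\in[-r-h,r]$. Then $D^-_j=q(t-h)$, and $q$ is nonincreasing by concavity.

All points involved have norm at most $1/2$, while $G$ is concave and varies by at most $R$ on the unit ball. Hence $|q|\le2R$ and $|\psi(q)|\le\log(1+2T)\le\Lambda$. Averaging over $t\in[-r,r]$ gives
\[
\E\big[\psi(D_j^-)-\psi(D_j^+)\big]=\frac1{2r}\Big(\int_{-r-h}^{-r}\psi(q(t))\,dt-\int_{r-h}^r\psi(q(t))\,dt\Big)\le\frac{h\Lambda}r=\frac\eta{2d}.
\]
These $d$ differences are nonnegative. By Markov's inequality, their sum is at most $\eta$ with probability at least $1/2$. Since $\psi'(a)=1/(|a|+R/T)$, on this event
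\[
0\le D_j^--D_j^+\le\eta\big(\max(|D_j^-|,|D_j^+|)+R/T\big)\quad\text{for all }j .
\]
Taking norms gives \eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose all estimates are accurate. Every point $x$ removed in stage $s$ has $G(x)<G(c_s)$. Every completed good stage removes at least $1/6$ of the volume of $K$.
\end{lemma}
\begin{proof}
After $k$ calls to each probe, $\|\hD-D\|\le2R\sqrt{2d}/(h\sqrt k)\le\eps_k$. Let $g$ be a supergradient of $G$ at $c_s$. Concavity gives $D_j^+\le g_j\le D_j^-$, so
\[
\|g-\hD^+\|\le\|D^--D^+\|+\eps_k\le\|\hD^--\hD^+\|+3\eps_k .
\]
If the test in step 3 succeeds, then $\hD^+\neq0$, and every removed point satisfies
\[
G(x)-G(c_s)\le\langle g,x-c_s\rangle<\Big(-\frac15+\frac1{10}+15\eta(d+2)\Big)\|\hD^+\|=0 .
\]
By Lemma~\ref{lem:iso}, the fraction removed is at least $1/e-1/5>1/6$.

It remains to show that the test succeeds in a good stage. Let $N=\|\hD\|$ when step 2 stops. Then $\sqrt dR/T\le\eps_k\le\eta N$ and $\|D\|\le(1+\eta)N$. By \eqref{eq:good}, $\|D^--D^+\|\le2\eta N$, so $\|\hD^--\hD^+\|\le4\eta N$. It follows that $N\le2\|\hD^+\|+4\eta N$. The left side of the test is therefore at most
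\[
7\eta N\le\frac{14\eta}{1-4\eta}\|\hD^+\|\le15\eta\|\hD^+\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:search}
Let $A=12d\eps_1/\eta=O(d^5\Lambda R)$. Outside an event of probability at most $\delta/4$, the following holds. If all estimates are accurate, then whenever Search makes the $k$-th call to a probe at $x$, we have $G^*-G(x)\le A/\sqrt k$.
\end{lemma}
\begin{proof}
Count stages that are never started as good. By Lemma~\ref{lem:good} and the Azuma--Hoeffding inequality, at least $S/4$ stages are good, except with probability $e^{-S/8}\le\delta/4$. Assume this, and assume that all estimates are accurate. As $A\ge4R$, the claim holds for $k=1$. Let $k\ge2$.

First consider a call within a stage. By Lemma~\ref{lem:cut}, $x^*\in K$. A supergradient $g$ at $c_s$ has $\|g\|\le\|D\|$, so $G^*-G(c_s)\le(d+2)\|D\|$. At the other probed points, $G$ differs from $G(c_s)$ by at most $h\|D\|$. Step 2 did not stop at $k-1$, so $\|D\|\le(1+1/\eta)\eps_{k-1}\le3\eps_k/\eta$. Thus $G^*-G(x)\le4d\|D\|\le A/\sqrt k$.

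Now consider a call after stage $S$. At least $6d\Lambda$ cuts were made, so in the original coordinates the final $K$ has volume less than $T^{-d}\operatorname{vol}(\cX)$. Hence some point of $x^*+(\cX-x^*)/T$ was removed. By concavity its value is at least $G^*-R/T$, and Lemma~\ref{lem:cut} gives $\max_sG(c_s)\ge G^*-R/T$. The called probe has the largest upper confidence bound. Therefore
\[
G^*-G(x)\le R/T+2R/\sqrt{k-1}\le4R/\sqrt k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:egal}
Suppose that $b_i\ge f_i(e_i)$ for all $i$ and that $G_b^*:=\max_\cX G_b\ge0$. Then $\lFD(x)\le n(G_b^*-G_b(x))$ for all $x\in\cX$.
\end{lemma}
\begin{proof}
If $x^*$ maximizes $G_b$, then $f_i(e_i)\le b_i+G_b^*\le f_i(x_i^*)$. So $a_i=\mu(b_i+G_b^*)$ is defined and is at least $u_i(e_i)$. By the maximality of $G_b^*$, the vector $a$ is a ceiling. Also $(a_i-u_i(x_i))^+\le(b_i+G_b^*-f_i(x_i))^+\le G_b^*-G_b(x)$. Apply Lemma~\ref{lem:ceiling}.
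\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}

Number the groups of rounds used for index estimates in order of first use. There are at most $T$ groups, and each round is assigned to its group before its feedback arrives. Fix a group, an agent and $k\le T$. Apply optional stopping to the exponential supermartingale of her noise in this group. The probability that the group reaches size $k$ with average noise exceeding $2\sigma\sqrt{\Lambda/k}$ in absolute value is at most $2e^{-2\Lambda}$. By a union bound, except with probability $2nT^2e^{-2\Lambda}\le\delta/2$, every index estimate based on $k$ rounds has error at most $R/(2\sqrt k)$. Then all probe estimates in both phases are accurate.

Both objectives vary by at most $B\le R$. We apply Lemma~\ref{lem:search} to each phase, conditioning for the second on the history at its start. The total failure probability is at most $\delta$.

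In the first phase $G_b(e)=0$, so Lemma~\ref{lem:egal} applies. Consider a completed $k$-th call to a probe at $x$ that does not end the phase. Then $G_b(x)\le2R/\sqrt k$, so $G_b^*\le(A+2R)/\sqrt k$. Its two rounds cost
\[
\lFD(x)+\lFD(e)\le n(G_b^*-G_b(x))+nG_b^*\le3nA/\sqrt k .
\]
The last call of the phase, which the horizon may interrupt, costs at most $2n$.

If the phase ends at the $k$-th call to a probe at $x$, then for every $i$,
\[
f_i(x_i)\ge\widehat f_i-\frac R{2\sqrt k}\ge\widehat b_i+\frac R{2\sqrt k}=b_i'\ge f_i(e_i).
\]
So Lemma~\ref{lem:egal} applies to $b'$, and the $k$-th call to any probe of the second phase costs at most $nA/\sqrt k$.

Each phase opens at most $J=(2d+2)S=O(d^2\Lambda)$ probes. By Cauchy--Schwarz, the sum of $1/\sqrt k$ over its calls is at most $2\sqrt{JT}$. We conclude that
\[
\LFD\le8nA\sqrt{JT}+2n=O\big(\nu\,nd^6\Lambda^2\sqrt T\big),
\]
which is the stated bound because $d=nm$. \qed

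\subsection{Proof of Theorem~\ref{thm:fd}}

Assume \eqref{eq:conf}, and put $a_i=\mu(\bar f_{t,i}(x_{t,i}))$. The objective of Algorithm~\ref{alg:fd} vanishes at $e$, so $a_i\ge\mu(\bar f_{t,i}(e_i))\ge u_i(e_i)$. If some $x'\in\cX$ had $u_i(x'_i)>a_i$ for all $i$, then $\bar f_{t,i}(x_i')>\bar f_{t,i}(x_{t,i})$ for all $i$, contrary to the choice of $x_t$. So $a$ is a ceiling. Lemmas~\ref{lem:ceiling} and~\ref{lem:width} give $\LFD\le\sum_{t,i}w_{t,i}(x_{t,i})\le n\sqrt{WT}$. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:fdlower}}

We let resource $m$ act as money, and apply Assouad's method to the others. Form $k=\lfloor n/2\rfloor$ disjoint pairs of agents. For each pair $(i,i')$ and each $j<m$, choose an independent uniform sign $s_{ij}=-s_{i'j}$. An unpaired agent has $s_{ij}=-1$. Put
\[
\chi(y)=\min\Big(y,\,1+\frac{y-1}{2k}\Big),\qquad \theta_0=\frac1{5nm},\qquad\Delta=\frac{\sigma nm}{\sqrt T}\le\frac12,
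\]
\[
u_i(z)=\frac{z_m}2+g_i(z),\qquad g_i(z)=\theta_0\sum_{j<m}(1+s_{ij}\Delta)\chi(kz_j).
\]
These utilities belong to $\cP$, with $\phi_j(z)=\chi(kz)/\chi(k)$ for $j<m$ and $\phi_m(z)=z$. Since $\chi(k)\le3/2$, we have $g_i<1/(2n)\le u_i(e_i)$.

Let $x^\circ$ give $1/k$ of each resource $j<m$ to every agent with $s_{ij}=1$, and set $U^\circ=1/2+\sum_ig_i(x_i^\circ)$. We claim that
\begin{equation}\label{eq:welfare}
2\lFD(x)\ge U^\circ-\sum\nolimits_iu_i(x_i).
\end{equation}
Take $x'\in\mathcal{PE}$ and $a_i=\max(u_i(x'_i),u_i(e_i))$. Agent $i$ reaches utility $a_i$ with $x_i^\circ$ and $2(a_i-g_i(x_i^\circ))>0$ units of resource $m$. If $\sum_ia_i<U^\circ$, some of that resource is left over, and handing it out dominates $x'$. Hence $\sum_ia_i\ge U^\circ$. Moreover, $\sum_i(a_i-u_i(x_i))\le\sum_i(u_i(x'_i)-u_i(x_i))^++\lSI(x)$. Taking the infimum over $x'$ proves \eqref{eq:welfare}.

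Put $q_{ij}=\min(kx_{ij},1)$. The slope of $\chi$ beyond $1$ is at most $1/2$, so $(1+s_{ij}\Delta)\chi(kx_{ij})\le kx_{ij}+s_{ij}\Delta q_{ij}$. Feasibility and \eqref{eq:welfare} now give
\[
2\lFD(x)\ge\theta_0\Delta\sum_{j<m}\ \sum_{\text{pairs }(i,i')}\big(1-s_{ij}(q_{ij}-q_{i'j})\big).
\]
Each summand is nonnegative, and its values for the two choices of its sign add up to $2$. Flipping that sign changes two feedback means, each by at most $3\theta_0\Delta$. As $\theta_0\Delta=\sigma/(5\sqrt T)$, the divergence between the two histories is at most $9/25$. By Lemma~\ref{lem:test}, each summand has mean at least $1/2$ in every round. The average of $\E\LFD$ over the signs is therefore at least $T\theta_0\Delta k(m-1)/4\ge\sigma nm\sqrt T/120$. Lemma~\ref{lem:ceiling} transfers the bound to $\LCE$. \qed

\subsection{Proof of Theorem~\ref{thm:celower}(a) and (b)}

\paragraph{The economy.}
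Take $\alpha_0=10^{-4}$ and $T_0=10^{12}$. All features equal $\varphi(z)=z+\alpha z(1-z)$. Since $\varphi''+\alpha(\varphi')^2\le-2\alpha+\alpha(1+\alpha)^2\le0$, they are $\alpha$-curved when $\alpha>0$. We shall use
\[
\varphi(\tfrac12+z)=\varphi(\tfrac12)+z-\alpha z^2,\qquad 1-\alpha\le\varphi'\le1+\alpha .
\]
The only unknown is $\vartheta\in[-1/6,1/6]$, and the parameters are
\[
\theta_1=\tfrac1{2m}(1,\tfrac14,\tfrac14,\dots,\tfrac14),\quad
\theta_2=\tfrac1{2m}(\tfrac14,1,\tfrac14,\dots,\tfrac14),\quad
\theta_3=\tfrac1{2m}(1+\vartheta,1-\vartheta,1,\dots,1).
\]
Let $e_3=(\frac12,\frac12,1,\dots,1)$. We choose $e_1,e_2$ below. Any further agent has parameter $\theta_1$ and no endowment.

For $i=1,2$ put $U_i=2m\,u_i(x_i)-\varphi(\frac12)$, and put $U_3=2m(u_3(x_3)-u_3(e_3))$. Define $V_i$ in the same way, with $v_i(p)$ in place of $u_i(x_i)$. For $x\in\cX$ write
\[
x_{31}=\tfrac12+z_1,\qquad x_{32}=\tfrac12+z_2,\qquad Z=z_1-z_2\in[-1,1].
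\]
Let $o_i$ be the total amount of resources $3,\dots,m$ held by agent $i\in\{1,2\}$. Feasibility and $\varphi(z)/4\le z/2$ give
\begin{gather*}
U_1\le-z_1-x_{21}+(x_{12}+o_1)/2,\qquad U_2\le-z_2-x_{12}+(x_{21}+o_2)/2,\\
U_3\le(1+\vartheta)z_1+(1-\vartheta)z_2-(1-\alpha)(o_1+o_2).
\end{gather*}
Add these with weights $1+\lambda$, $1-\lambda$ and $1$, where $|\lambda|\le1/3$. The coefficients of $x_{12},x_{21},o_1,o_2$ are nonpositive, so
\[
(1+\lambda)U_1+(1-\lambda)U_2+U_3\le(\vartheta-\lambda)Z .
\]

Given $p$, choose $q\in[-1,1]$ such that $(p_1,p_2)$ is a nonnegative multiple of $(1+q,1-q)$. For $|a|\le1/4$, agent 3 can afford $e_3+a(1-q,-1-q,0,\dots,0)\in[0,1]^m$. Hence $V_3\ge H(q-\vartheta)$, where
\[
H(y)=\max_{|a|\le1/4}(2ay-8\alpha a^2).
\]
The function $H$ is nonnegative, even, convex and $\frac12$-Lipschitz. Taking $a=y/8$ shows that $H(y)\ge y^2/8$ for $|y|\le2$. The three weights lie in $[0,4/3]$, so
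\begin{equation}\label{eq:master}
\tfrac{8m}3\,\lCE(x,p)\ge(1+\lambda)V_1+(1-\lambda)V_2+H(q-\vartheta)+(\lambda-\vartheta)Z .
\end{equation}
Only agent 3's feedback depends on $\vartheta$, through the term $\vartheta(\varphi(x_{31})-\varphi(x_{32}))/(2m)$. Writing $Z_t$ for the value of $Z$ in round $t$, Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:kl}
\KL(P_\vartheta,P_{\vartheta'})\le\tfrac14(\vartheta-\vartheta')^2\,\E_\vartheta\sum\nolimits_tZ_t^2 .
\end{equation}

\paragraph{Part (a).}
Let $e_1=e_2=(\frac14,\frac14,0,\dots,0)$. Put
\[
\zeta=\max(T^{-1/3},\alpha)\le10^{-4},\qquad\Delta=(\zeta/T)^{1/4}\le\zeta,\qquad\vartheta\in\{\Delta,-\Delta\}.
\]
Agent 1 can afford $(1-q)/2$ of resource 1, and agent 2 can afford $(1+q)/2$ of resource 2. Hence $(1+\lambda)V_1+(1-\lambda)V_2\ge-\lambda q-\alpha q^2/2$. Also
\[
\alpha q^2/2\le\alpha(q-\vartheta)^2+\alpha\Delta^2\le H(q-\vartheta)/2+\Delta^2 .
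\]
Use $\lambda=\frac13\operatorname{sign}(Z-q)$ in \eqref{eq:master}, and write $Y=Z-\vartheta$. The Lipschitz property of $H$ gives
\[
\tfrac{8m}3\,\lCE(x,p)\ge\tfrac13|Z-q|+\tfrac12H(q-\vartheta)-\Delta|Z|-\Delta^2\ge\tfrac12H(Y)-\Delta|Z|-\Delta^2 .
\]
The last expression does not involve $p$. Since $\Delta|Z|\le\Delta|Y|+\Delta^2\le Y^2/32+9\Delta^2\le H(Y)/4+9\Delta^2$, we obtain
\begin{equation}\label{eq:H}
H(Z-\vartheta)\le11m\inf_p\lCE(x,p)+40\Delta^2 .
\end{equation}

Let $\mathcal H_\pm=\E_{\pm\Delta}\sum_tH(Z_t\mp\Delta)$. We claim that $\max(\mathcal H_+,\mathcal H_-)\ge1/(64\Delta^2)$. Suppose that $\mathcal H_+$ is smaller than this. From \eqref{eq:kl} and $Z^2\le16H(Z-\Delta)+2\Delta^2$,
\[
\KL(P_\Delta,P_{-\Delta})\le16\Delta^2\mathcal H_++2T\Delta^4\le\tfrac14+2\zeta\le\tfrac12 .
\]
As $H$ is even and convex, $H(Z-\Delta)+H(Z+\Delta)\ge2H(\Delta)$. Taking $a=\Delta/(8\zeta)$ gives $H(\Delta)\ge\Delta^2/(8\zeta)$. By Lemma~\ref{lem:test}, $\mathcal H_++\mathcal H_-\ge TH(\Delta)\ge1/(8\Delta^2)$, which proves the claim.

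Sum \eqref{eq:H} over the rounds and use $T\Delta^2=\zeta/\Delta^2$. For one of the two signs,
\[
11m\,\E\sum_t\inf_p\lCE(x_t,p)\ge\frac{1/64-40\zeta}{\Delta^2}\ge\frac1{100}\sqrt{T/\zeta}=\frac1{100}\min\Big(T^{2/3},\sqrt{T/\alpha}\Big).
\]

\paragraph{Part (b).}
Let $\alpha=0$, $e_1=(\frac12,0,\dots,0)$ and $e_2=(0,\frac12,0,\dots,0)$. Now $V_1,V_2\ge0$ and $H(y)=|y|/2$. With $\lambda=\frac13\operatorname{sign}Z$, inequality \eqref{eq:master} gives, for every $|\vartheta|\le1/6$,
\begin{equation}\label{eq:notrade}
16m\,\lCE(x,p)\ge3|q-\vartheta|+|Z| .
\end{equation}
Fix a mechanism for each horizon. For integers $N\ge2$, let $F_N$ be the set of $\vartheta\in[-1/6,1/6]$ with $\E_\vartheta\LCE\le NT^{2/3-1/N}$ for all $T$. The loss is bounded and uniformly Lipschitz in $\vartheta$, and $P_\vartheta$ is continuous in total variation by \eqref{eq:kl}. So $F_N$ is closed.

Suppose that $F_N$ contains an interval. For large $T$, take $\vartheta,\vartheta'\in F_N$ at distance $T^{-1/3}$. By \eqref{eq:kl}, \eqref{eq:notrade} and $Z^2\le|Z|$, we have $\KL(P_\vartheta,P_{\vartheta'})\le4mNT^{-1/N}$, which is eventually below $1/2$. Since $|q-\vartheta|+|q-\vartheta'|\ge T^{-1/3}$, Lemma~\ref{lem:test} and \eqref{eq:notrade} give
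\[
16m\,(\E_\vartheta\LCE+\E_{\vartheta'}\LCE)\ge\tfrac32T^{2/3}.
\]
For large $T$ this contradicts the definition of $F_N$. By the Baire category theorem, some $\vartheta$ lies in no $F_N$, and it defines the required economy. \qed

\subsection{Proof of Theorem~\ref{thm:celower}(c)}

Let every feature be $\min(2z,(1+2z)/3)$, whose slope drops from $2$ to $2/3$ at $z=1/4$. Form $k=\lfloor m/2\rfloor\ge m/3$ disjoint pairs of resources. Each pair $(j,j')$ has an independent uniform sign $s_j=-s_{j'}$, and an unpaired resource has $s_j=0$. With $\Delta=(m^2/T)^{1/3}\le1/4$, set
\[
e_1=\tfrac34\one,\quad\theta_{1j}=\frac{1+s_j\Delta}m;\qquad e_2=\tfrac14\one,\quad\theta_{2j}=\frac1{2m};\qquad e_i=0,\quad\theta_{ij}=\frac1{6m}\quad(i\ge3).
\]

Write $x_1=e_1+z$. Relative to the endowments, agent 1 gains at most $2(1+s_j\Delta)z_j/(3m)$ from resource $j$. The other agents together gain at most $\min(-z_j,-z_j/3)/m=-(2z_j+|z_j|)/(3m)$. Hence $\sum_i(u_i(e_i)-u_i(x_i))\ge\|z\|_1/(6m)$.

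Call a pair \emph{mispriced} if its resource with sign $+1$ costs no more than the other. In each mispriced pair, agent 1 can afford to swap a quarter unit of one resource for the other, gaining $\Delta/(3m)$. As $v_i(p)\ge u_i(e_i)$ for all $i$,
\begin{equation}\label{eq:kink}
\lCE(x,p)\ge\frac{\|z\|_1}{6m}+\frac\Delta{3m}\,\#\{\text{mispriced pairs}\}.
\end{equation}

Let $\bar L$ be the average of $\E\LCE$ over the signs. Flipping the sign of $(j,j')$ changes agent 1's mean by $(2\Delta/m)|\phi_j(x_{1j})-\phi_{j'}(x_{1j'})|$. The last factor is at most $\min(1,2(|z_j|+|z_{j'}|))$. A round therefore contributes at most $4\Delta^2(|z_j|+|z_{j'}|)/m^2$ to the divergence. By \eqref{eq:kink}, the divergence averaged over signs and pairs is at most $24\Delta^2\bar L/(mk)\le72\Delta^2\bar L/m^2$.

If $\bar L\le m^2/(144\Delta^2)$, this average is at most $1/2$. Any price vector misprices a given pair for at least one of its two signs. By Lemma~\ref{lem:test} and Jensen's inequality, the mean number of mispriced pairs is then at least $k/4$ in every round, and \eqref{eq:kink} gives $\bar L\ge T\Delta/36$. Since $m^2/\Delta^2=T\Delta=(mT)^{2/3}$, in either case $\bar L\ge(mT)^{2/3}/144$. \qed

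\section{Further Discussion}\label{app:disc}

\paragraph{Relation to the bounds stated in~\cite{guo}.}
The economies of Theorem~\ref{thm:celower}(a) and (b) satisfy the conditions of Section 3.2 of~\cite{guo}. Their indices are at most $1/2$, so the link may be any smooth, increasing, Lipschitz map into $[0,1]$ that is the identity on $[0,1/2]$. The constants in the proofs of~\cite{guo} depend only on $\sigma$, $L_\mu$, $C_\mu$ and $\|\phi(\one)\|$, all of which are fixed here. Part (a) therefore contradicts the stated bound on $\E\LCE$, and also the high-probability bound with $\delta=1/T$. Ties in demand play no role, since $\alpha=T^{-1/3}$ gives strictly concave utilities and the same lower bound. Part (b) shows that constants depending on the economy would not rescue the bound.

\paragraph{Where the earlier arguments break.}
We use the numbering of the arXiv version. Lemma B.3 of~\cite{guo} concerns the probability that the sampled utility is optimistic at a \emph{fixed} bundle. Lemma B.5 applies it to the true demand at the prices $p_t$. Those prices are computed from the same sample, so that bundle is not fixed. For the FD loss, Lemma C.2 uses that the true equilibrium bundle is affordable at $p_t$, which need not hold. None of our proofs relies on these lemmas.

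\end{document}
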